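# Sharp Activation Counts for Intermittent Initial Excitation of Switched Linear Systems Using Random Cyclic Step Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-based adaptive identifiers for switched linear systems converge once every subsystem satisfies intermittent initial excitation (IIE). This work determines how many activations this takes. The plant is noise-free and has $M\ge2$ subsystems, $n\ge2$ measured states and $m\ge1$ inputs. It is assumed to be span-reachable, which is necessary, but no subsystem has to be controllable. In a cyclic experiment the subsystems take turns, and the input is constant during each activation. For almost all dwell times and input levels, $n+m+d$ rounds give IIE simultaneously for all span-reachable plants in a given smooth $d$-parameter family. For the class of all span-reachable plants there is an exact threshold, $L^\star=Mn(n+m)-n^2+1$. Almost every cyclic experiment with at least $L^\star$ rounds excites all of them, and almost every shorter one fails on some plant. Any open-loop experiment that excites all of them, whatever its switching order and input, activates every subsystem at least $L^\star/4$ times.

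## I. INTRODUCTION

A switched system reveals the parameters of a subsystem only while that subsystem is active. Adaptive identifiers therefore carry information from one activation to the next, either as recorded data [2] or as stored filter states [1]. Patel, Basu Roy and Bhasin [1] prove exponential convergence under IIE, which requires the regressor's Gramian over the active periods of each subsystem to become positive definite. They assume that every subsystem is visited sufficiently often for this to happen. This paper asks how many visits are needed. The difficulty is that an uncontrollable subsystem depends on the others to bring it informative states, and the others are unknown too.

For a single controllable discrete-time system, such questions are well understood. The fundamental lemma [3] gives inputs of length $nm+n+m$ that work for every plant, and its hypothesis is necessary [4]. Online design reduces the length to $n+m$ [5]. Recent work treats prior knowledge [6] and shortest experiments for stabilization [7].

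Three obstacles arise in using the available results for switched systems.

(i) Applying the fundamental lemma to each subsystem, as in [8], requires each one to be controllable.

(ii) Petreczky and Bako [9] avoid this requirement for reversible discrete-time systems with output measurements. However, their finite experiment probes exponentially many mode sequences, and it resets the state using a model or known inverse inputs.

(iii) Genericity results do not give the length of a single trajectory. The zero-one law of [10] shows that almost every input identifies a given plant if one input does. The parameter counts of [11], [12] use independently chosen experiments or samples.

The present work uses one trajectory without resets. The subsystems are activated cyclically, with generic dwell times and one generic input level per activation. For span-reachable plants with $M,n\ge2$ and $m\ge1$, the counts are as follows.

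| Plants to be excited by the same experiment | Rounds |
|---|---|
| One fixed unknown plant | $n+m$ suffice, and are needed in the worst case |
| A smooth $d$-parameter family | $n+m+d$ suffice |
| All plants | $Mn(n+m)-n^2+1$ is the exact threshold |

In the last case, other switching orders and richer open-loop inputs can save at most a factor of four. The main step is Lemma 2, which shows that one exceptional choice of dwell time and input level postpones excitation by at most one round. Combined with a dimension argument in the manner of [11], [12], this makes each parameter of the family cost only one round.

*Notations*: $p=n+m$ and $\mathbf S=\{1,\dots,M\}$; $e_a$ is the $a$th unit vector; $\Pi$ denotes a finite product of the matrices $A_j$, possibly empty. Smooth means $C^\infty$, and manifolds are second countable. "Almost every" refers to Lebesgue measure, and the dimension of a set is its Hausdorff dimension.

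## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. System Description

Consider

$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u=\Theta_{\sigma(t)}\varphi,\qquad x(0)=x_0,\tag{1}$$

where $\Theta_j=[A_j\ \ B_j]\in\mathbb R^{n\times p}$, $\varphi=(x,u)$ and $\sigma(t)\in\mathbf S$. Throughout, $M,n\ge2$ and $m\ge1$. A *plant* is a tuple $\theta=(\Theta_1,\dots,\Theta_M,x_0)$, so it includes the initial state.

An *experiment* is a pair $(\sigma,u)$ on an interval $[0,T]$, fixed in advance, where $\sigma$ has finitely many switches and $u$ is square integrable. A *window* of subsystem $i$ is a maximal interval on which $\sigma=i$. The indicator of these windows is $\mathfrak I_i$.

### B. Excitation Objective

The objective is to find how many windows are needed to ensure

$$W_i\triangleq\int_0^T\mathfrak I_i(t)\varphi(t)\varphi(t)^T\,dt>0,\qquad i\in\mathbf S.\tag{2}$$

### C. Preliminary Definitions

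***Definition 1***: Subsystem $i$ is *IIE* if $W_i>0$. An experiment *excites* a plant if all its subsystems are IIE.

***Definition 2***: Put

$$\mathcal R_0=\mathbb Rx_0,\qquad \mathcal R_{s+1}=\mathcal R_s+\sum_{j\in\mathbf S}(A_j\mathcal R_s+\operatorname{im}B_j).\tag{3}$$

This standard chain (cf. [9], [13]) increases strictly until it reaches its limit $\mathcal R$. The plant is *span-reachable* if $\mathcal R=\mathbb R^n$.

Every trajectory stays in $\mathcal R$, so only span-reachable plants can be excited.

***Definition 3***: An experiment is *universal* if it excites every span-reachable plant with the given $M,n,m$.

***Remark 1***: Assumption 1 of [1] concerns a filtered regressor $N$ whose state is stored and restored at switches. On the windows of subsystem $i$, $N$ equals $I_n\otimes\varphi_f^T$ up to a permutation of columns, where

$$\dot\varphi_f=\mathfrak I_i(-k_f\varphi_f+\varphi),\qquad\varphi_f(0)=0.$$

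A row vector annihilates $\varphi_f$ on these windows exactly when it annihilates $\varphi$ almost everywhere on them. Hence (2) is equivalent to the inequality assumed in [1]. It is also necessary for identification: if a row $w\ne0$ satisfies $wW_i=0$, then $\Theta_i$ and $\Theta_i+hw$ produce the same trajectory for every $h\in\mathbb R^n$.

## III. SWITCHED EXPERIMENT DESIGN

### A. Cyclic Experiments

A *cyclic experiment with $L$ rounds* has $ML$ windows. Window $k$ activates the subsystem $j_k\equiv k\pmod M$ for a time $\tau_k>0$, with constant input $v_k\in\mathbb R^m$. Write $\xi_k=(\tau_k,v_k)$ and $\xi=(\xi_1,\dots,\xi_{ML})$. With $j=j_k$, the state at the end of window $k$ is

$$x_k=e^{\tau_kA_j}x_{k-1}+\int_0^{\tau_k}e^{sA_j}\,ds\,B_jv_k.\tag{4}$$

The windows of subsystem $i$ have indices $k_l=i+(l-1)M$.

***Remark 2***: A statement about almost every $\xi$ holds with probability one when $\xi$ is drawn from any density. A minimum dwell time and an input bound can therefore be respected.

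### B. Coincidences

Subsystem $i$ fails to be IIE exactly when some nonzero row $w=(c,b)$, with $c\in\mathbb R^{1\times n}$ and $b\in\mathbb R^{1\times m}$, satisfies

$$cx(t)+bu(t)=0\quad\text{on all windows of subsystem }i.\tag{5}$$

Call window $k$ a *coincidence* for $(\theta,w,\xi)$ if one of the countably many functions

$$cx_{k-1}+bv_k,\qquad c\Pi x_k\tag{6}$$

vanishes at $\xi$, but does not vanish identically when $\xi_k$ alone is varied.

Lemma 1 shows that coincidences are rare, and Lemma 2 shows that (5) requires many of them. Both hold in every state dimension, including one.

***Lemma 1***: Let a manifold $\mathcal P$ smoothly parametrize pairs $(\theta,w)$. For almost every $\xi$ and every integer $s\ge0$, the points of $\mathcal P$ with at least $s$ coincidences form a set of dimension at most $\dim\mathcal P-s$. This set is empty if $s>\dim\mathcal P$.

**Proof**: The functions (6) are smooth in all variables and analytic in $\xi_k$. At a coincidence, one of them has a zero of finite order in $\xi_k$. Hence one of its partial derivatives $h$ in $\xi_k$, possibly of order zero, satisfies $h=0$ and $\partial h/\partial\xi_k\ne0$ there.

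Coincidences at windows $\kappa_1<\dots<\kappa_s$ therefore place the pair of parameter and experiment in a set

$$Z=\{h_a=0,\ \ \partial h_a/\partial\xi_{\kappa_a}\ne0,\ \ a=1,\dots,s\}.$$

The function $h_a$ does not depend on windows after $\kappa_a$. The differentials of $h_1,\dots,h_s$ are thus independent on $Z$, and $Z$ is a submanifold of codimension $s$.

There are countably many such sets $Z$. By Sard's theorem, almost every $\xi$ is a regular value of all their projections onto the space of experiments. Over such a $\xi$, each fibre is empty or is a manifold of dimension $\dim\mathcal P-s$. ∎

***Lemma 2***: Suppose that (5) holds in a cyclic experiment with $L$ rounds. If $b\ne0$, there are at least $L$ coincidences. If $b=0$ and $c\mathcal R_r\ne0$, there are at least $L-r$.

**Proof**: If $b\ne0$, the first function in (6) makes every window of subsystem $i$ a coincidence. Assume $b=0$, so that $cx_{k_l}=0$ for $l=1,\dots,L$.

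For a subspace or vector $E$, let $\mathcal C_j(E)$ be the smallest $A_j$-invariant subspace containing $E$ and $\operatorname{im}B_j$. For $j=j_k$,

$$\mathcal C_j(x_k)=\mathcal C_j(x_{k-1})=\operatorname{span}\{x_k:\ \xi_k\text{ arbitrary}\}.\tag{7}$$

The first equality holds because subsystem $j$ preserves these subspaces in both time directions. For the second, a row annihilates all values of (4) exactly when it annihilates $e^{\tau A_j}x_{k-1}$ and $e^{\tau A_j}B_j$ for all $\tau$.

For a word $\omega=a_1\cdots a_s$ over $\mathbf S$, put $\mathcal C_\omega=\mathcal C_{a_s}\circ\dots\circ\mathcal C_{a_1}$. For the empty word, put $\mathcal C_\omega(E)=\operatorname{span}E$. Then

$$\mathcal C_\omega(E)=\mathcal C_\omega(0)+\sum_\Pi\Pi\operatorname{span}E,\tag{8}$$

where $\Pi$ ranges over the products $A_{a_s}^{r_s}\cdots A_{a_1}^{r_1}$ with nonnegative exponents.

*Step 1: Tracking a way out of $\ker c$.* We construct words $\omega_k$ with

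$$c\,\mathcal C_{\omega_k}(x_k)\ne0.\tag{9}$$

By (3), $\mathcal R_r$ lies in the sum of the spaces $\mathcal C_\omega(x_0)$ over words of length at most $r$. Choose $\omega_0$ among these words.

Given $\omega_{k-1}$, let $j=j_k$. Obtain $\omega'$ by deleting the first letter of $\omega_{k-1}$ if that letter is $j$, and put $\omega'=\omega_{k-1}$ otherwise. In both cases

$$c\,\mathcal C_{\omega'}(\mathcal C_j(x_{k-1}))\ne0.\tag{10}$$

If $c\,\mathcal C_{\omega'}(x_k)\ne0$, set $\omega_k=\omega'$. Otherwise set $\omega_k=j\omega'$ and call window $k$ a *setback*. In that case (9) follows from (7) and (10).

Every setback is a coincidence. Indeed, at a setback $c\,\mathcal C_{\omega'}(0)=0$, so (8) and (10) give a product $\Pi$ with $c\Pi x_k=0$ and $c\Pi\,\mathcal C_j(x_{k-1})\ne0$. By (7), $c\Pi x_k$ is not identically zero in $\xi_k$.

*Step 2: A setback costs at most one round.* Continue the sequences $j_k$ and $k_l$ indefinitely. Let $\ell_k$ be the least $l\ge1$ such that $k_l\ge k$ and $\omega_k$ is a subsequence of $j_{k+1}\cdots j_{k_l}$. Every word of length at most $r$ is a subsequence of $r$ rounds, so $\ell_0\le r+1$.

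Let $1\le k\le k_L$ and $l=\ell_{k-1}$. If $k_l=k-1$, then $\omega_{k-1}$ is empty, and (9) contradicts $cx_{k_l}=0$. Hence $k_l\ge k$, and $\omega'$ is a subsequence of $j_{k+1}\cdots j_{k_l}$.

Without a setback, this gives $\ell_k\le l$. With a setback, $\omega_k$ is a subsequence of $j_k\cdots j_{k_l}$, which by periodicity equals $j_{k+M}\cdots j_{k_{l+1}}$. Thus $\ell_k\le l+1$.

Finally, $cx_{k_L}=0$ forces $\omega_{k_L}$ to be nonempty, so $\ell_{k_L}\ge L+1$. There are therefore at least $L-r$ setbacks. ∎

### C. Plants That Defeat an Experiment

Define

$$L^\star\triangleq Mn(n+m)-n^2+1.\tag{11}$$

The lower bound will use the following family. Fix $c=e_1^T$, and split each input level as $v=(v^1,v')\in\mathbb R\times\mathbb R^{m-1}$. Let $\mathcal Q$ be the vector space of pairs $q=(\theta,b')$, with $b'\in\mathbb R^{1\times(m-1)}$, such that $c\Theta_M=0$ and the first column of $B_M$ is zero. Then

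$$\dim\mathcal Q=(M-1)np+(n-1)(p-1)+n+(m-1)=Mnp-n.$$

For these plants the trajectory does not depend on the numbers $\zeta_l=-v^1_{lM}$. Write $\xi=(\rho,\zeta)$, where $\rho_l$ collects the other variables of round $l$, and put

$$F_l(q,\rho)=cx_{lM}+b'v'_{lM},\qquad F=(F_1,\dots,F_L).$$

Since $cx$ is constant on each window of subsystem $M$,

$$F(q,\rho)=\zeta\quad\Longrightarrow\quad\text{(5) holds with }i=M,\ w=(c,1,b').\tag{12}$$

***Lemma 3***: If $L<L^\star$, then $\partial F/\partial q$ has rank $L$ for almost every $(q,\rho)$.

**Proof**: Define $F_l$ for all $l\ge1$, and let $dF_l$ be its differential in $q$. By analyticity, finitely many of these differentials are either dependent everywhere or independent almost everywhere. Let $r$ be the largest integer for which $dF_1,\dots,dF_r$ are independent almost everywhere. We must show that $r\ge L^\star-1$.

*Step 1: Once the rank stops growing, it never grows again.* Let $\Sigma_{\rho_1}:\mathcal Q\to\mathcal Q$ replace $x_0$ by $x_M$. This is a diffeomorphism, and

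$$F_{l+1}(q,\rho_1,\rho_2,\dots)=F_l(\Sigma_{\rho_1}q,\rho_2,\dots).$$

Hence, almost everywhere, any $r$ consecutive differentials are independent and any $r+1$ consecutive ones are dependent. Every finite set of the $dF_l$ thus has rank at most $r$ almost everywhere, and so everywhere by continuity.

Choose $q,\rho_1,\dots,\rho_r$ so that $dF_1,\dots,dF_r$ are independent and $(A_1,B_1,c)$ is controllable and observable. Their common kernel is annihilated by every later $dF_l$, for every continuation of the experiment. Transport this kernel by $\Sigma_{\rho_r}\circ\dots\circ\Sigma_{\rho_1}$. We obtain a point of $\mathcal Q$ with the same matrices, and a space $\mathcal K$ of tangent vectors there. The space $\mathcal K$ has codimension $r$ and is annihilated by all $dF_l$ for all $\rho$.

*Step 2: The vectors in $\mathcal K$ are changes of coordinates.* This is the infinitesimal form of the classical uniqueness argument for minimal realizations (see, e.g., [14]). Take $\delta q\in\mathcal K$, and let $\delta x$ be the resulting variation of the state. The pair $(x,\delta x)$ obeys the switched system with matrices

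$$\begin{bmatrix}A_j&0\\ \delta A_j&A_j\end{bmatrix},\qquad\begin{bmatrix}B_j\\ \delta B_j\end{bmatrix}.\tag{13}$$

By continuity, dwell times may be set to zero. We can therefore realize any finite sequence of windows, followed by a round of length zero with arbitrary $v'$. It follows that $\delta b'=0$ and that $c\,\delta x=0$ on the span $\mathcal W$ of all reachable pairs $(x,\delta x)$.

The space $\mathcal W$ contains $(x_0,\delta x_0)$. By (7), it is invariant under the first matrices in (13) and contains the columns of the second. Controllability of $(A_1,B_1)$ shows that it projects onto the first factor. If $(0,z)\in\mathcal W$, then $cA_1^sz=0$ for all $s$, so $z=0$.

Thus $\mathcal W$ is the graph of a matrix $X$ with $cX=0$, and

$$\delta A_j=XA_j-A_jX,\qquad\delta B_j=XB_j,\qquad\delta x_0=Xx_0.$$

Hence $\dim\mathcal K\le n^2-n$, which gives $r\ge Mnp-n^2=L^\star-1$. ∎

## IV. EXCITATION ANALYSIS

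***Theorem 1***: Let $\lambda\mapsto\theta(\lambda)$ be a smooth family of plants on a manifold of dimension $d\ge0$. If $L\ge n+m+d$, then almost every cyclic experiment with $L$ rounds excites every span-reachable plant in the family. For $d=0$, the bound $n+m$ cannot be lowered in general.

**Proof**: Suppose that $\theta(\lambda)$ is span-reachable and that (5) holds for some $i$ and some unit row $w$.

***Case 1***: $b\ne0$. The pairs $(\lambda,w)$ form a manifold of dimension $d+p-1<L$. Lemma 2 gives $L$ coincidences, which Lemma 1 excludes for almost every $\xi$.

***Case 2***: $b=0$. Let $r$ be least with $c\mathcal R_r\ne0$. If $r=0$, argue as in Case 1. Otherwise the chain (3) increases strictly up to $\mathcal R_r$. The row $w$ then annihilates $\mathcal R_{r-1}\times\mathbb R^m$, whose dimension is at least $r-1+m\ge r$.

So $w$ annihilates $r$ independent vectors from the countable list

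$$(\Pi x_0,0),\qquad(\Pi B_je_a,0),\qquad(0,e_a).$$

For each choice of $r$ vectors from this list, the pairs $(\lambda,w)$ at which they are independent and annihilated by $w$ form a manifold of dimension $d+p-1-r$. Lemma 2 gives at least $L-r>d+p-1-r$ coincidences. Lemma 1, applied to these countably many manifolds, excludes this for almost every $\xi$.

For the last assertion, take $(A_1,B_1)$ controllable and $\Theta_M=0$. Then $\varphi$ is constant on each window of subsystem $M$, so $\operatorname{rank}W_M\le L$. ∎

***Remark 3***: Taking $\lambda=x_0$ shows that, for fixed matrices, $2n+m$ rounds serve all span-reachable initial states at once.

***Theorem 2***: Let $L^\star$ be given by (11).

(a) If $L\ge L^\star$, almost every cyclic experiment with $L$ rounds is universal.

(b) If $L<L^\star$, almost every cyclic experiment with $L$ rounds is not universal.

**Proof of (a)**: Fix $i$. We reduce a failure to a normal form, and then bound the dimension of the set of normal forms from above and below.

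Given a subspace $V$ of the regressor space, call a subspace $K$ of the state space *$V$-closed* if $x_0\in K$ and

$$\Theta_j(K\times\mathbb R^m)\subset K\ \ (j\ne i),\qquad\Theta_i\big((K\times\mathbb R^m)\cap V\big)\subset K.$$

Intersections of $V$-closed subspaces are $V$-closed.

A *witness of order $\nu$* for $\xi$ is a plant with $\nu$ states, together with a row $w=(c,b)$ with $c=e_1^T$, such that:

- (W1) the first row and the first column of $\Theta_i$ vanish;
- (W2) condition (5) holds;
- (W3) no proper subspace is $(\ker w)$-closed.

The vector $(e_1,0)$ spans a complement of $\ker w$. A matrix satisfying (W1) is therefore the same thing as a linear map $\ker w\to\ker c$. By (W2), the trajectory uses $\Theta_i$ only through this map.

*Step 1: A failure gives a witness of order $1\le\nu\le n$.* Discard the null set of experiments whose input levels on the windows of subsystem $i$ do not span $\mathbb R^m$. Suppose that a span-reachable plant has $W_i$ singular. Let $V\ne\mathbb R^p$ be the span of the values of $\varphi$ on those windows, and let $K_0$ be the smallest $V$-closed subspace.

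If $K_0\times\mathbb R^m\subset V$, then $K_0\supset\mathcal R=\mathbb R^n$, contradicting $V\ne\mathbb R^p$. We can thus choose $w=(c,b)$ that vanishes on $V$ but not on $K_0\times\mathbb R^m$.

Differentiating (5) inside the windows gives $c\Theta_iV=0$. Redefine $\Theta_i$ to be zero on $V^\perp$, keeping its values on $V$. The trajectory is unchanged, and now $c\Theta_i=0$.

Let $K$ be the smallest $(\ker w)$-closed subspace of the new plant. It is $V$-closed for the original plant, so $K\supset K_0$, and $w$ is nonzero on $K\times\mathbb R^m$. The trajectory stays in $K$. This is clear on the windows of $j\ne i$. On those of $i$, it holds because the field $\varphi\mapsto(\Theta_i\varphi,0)$ preserves $(K\times\mathbb R^m)\cap\ker w$.

If $cK=0$, then $b$ is nonzero and annihilates the input levels of subsystem $i$, which was excluded. So $K$ has a basis in which $c|_K=e_1^T$. Restrict the plant to $K$, restricting $\Theta_i$ to $(K\times\mathbb R^m)\cap\ker w$. This gives a witness, with (W3) following from the minimality of $K$.

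*Step 2: Upper bound on the dimension.* The pairs $(\theta,b)$ of order $\nu$ that satisfy (W1) form a vector space of dimension

$$D_\nu=(M-1)\nu(\nu+m)+(\nu-1)(\nu+m-1)+\nu+m=M\nu(\nu+m)-\nu+1.$$

We claim that, for almost every $\xi$, the set of witnesses is empty or has dimension at most $D_\nu-L$. For witnesses with $b\ne0$, this follows directly from Lemmas 1 and 2.

Let $b=0$. By (W3) the witness is span-reachable, so there is a least $r$ with $c\mathcal R_r\ne0$. If $r=0$, the two lemmas again apply directly.

For $r\ge1$, let $\mathcal O_s$ be the span of the rows $c\Pi$, where $\Pi$ has at most $s$ factors. This chain increases strictly until it stops, and $\mathcal O_{r-1}x_0=0$. Moreover, $\dim\mathcal O_{r-1}\ge r$. Otherwise $r\ge2$ and $\mathcal O_{r-2}$ contains every $c\Pi$. Since $\mathcal O_{r-2}$ annihilates $\mathcal R_1$, this would give $c\mathcal R=0$.

Thus $x_0$ satisfies $r$ independent linear equations $c\Pi x_0=0$, whose coefficients do not involve $x_0$. The witness lies in one of countably many submanifolds of dimension $D_\nu-r$. On each of them, Lemmas 1 and 2 give the bound $(D_\nu-r)-(L-r)$. This proves the claim.

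*Step 3: Lower bound on the dimension.* The invertible matrices $P$ with $cP=\mu c$ for some scalar $\mu$ form a Lie group of dimension $\nu^2-\nu+1$. Let it act by the change of coordinates $x\mapsto Px$ and by $b\mapsto\mu b$, with $\Theta_i$ transformed as a map $\ker w\to\ker c$. This action is smooth and takes witnesses to witnesses.

If $P$ fixes a witness, then $\ker(P-I)$ is $(\ker w)$-closed, so $P=I$ by (W3). The orbit of a witness is therefore an immersed manifold of dimension $\nu^2-\nu+1$.

For almost every $\xi$, a failure thus implies

$$L\le D_\nu-(\nu^2-\nu+1)=(M-1)\nu^2+M\nu m\le L^\star-1.$$

Taking the union of the null sets over $i$ and $\nu$ proves (a). ∎

**Proof of (b)**: By (12), it suffices to solve $F(q,\rho)=\zeta$ with a span-reachable plant, for almost every $(\rho,\zeta)$. Lemma 3 gives solutions on an open set. A fast rotation in subsystem 1 will give them almost everywhere.

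*Step 1: Independent phases.* With $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, take

$$A_1=P\operatorname{diag}\big(\alpha I_2+(\beta+\Omega)J,\ H\big)P^{-1},\qquad B_1=A_1\Gamma.\tag{14}$$

Here $\det P>0$, $\Gamma\in\mathbb R^{n\times m}$, and $H$ has size $n-2$. For $n=2$, the block $H$ and all conditions on it are omitted.

If the $l$th window of subsystem 1 has length $\bar\tau_l$ and input level $v$, it acts by

$$x\mapsto P\operatorname{diag}\big(e^{\alpha\bar\tau_l}e^{(\beta\bar\tau_l+\psi_l)J},\ e^{\bar\tau_lH}\big)P^{-1}(x+\Gamma v)-\Gamma v,\tag{15}$$

where $\psi_l=\Omega\bar\tau_l$.

For the moment, treat $\psi\in\mathbb R^L$ as an independent variable. Let $\eta$ collect $P,\alpha,\beta,H,\Gamma$ and the free entries of $q$ outside $\Theta_1$. It ranges over a connected open set. Using (15) in the definition of $F$ gives an analytic map $\tilde F(\eta,\psi,\rho)$, which is $2\pi$-periodic in each $\psi_l$.

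At $\psi=0$ we have $\tilde F=F(q(\eta),\rho)$, where $q(\eta)$ is given by (14) with $\Omega=0$. The image of $q(\cdot)$ contains the nonempty open set on which $A_1$ is invertible and has a simple nonreal eigenvalue. By Sard's theorem, $q(\cdot)$ is a submersion on some nonempty open set. Lemma 3 and analyticity then show that $\partial\tilde F/\partial\eta$ has rank $L$ almost everywhere.

Split $P^{-1}\Gamma$ into its first two rows $\Gamma_1$ and its remaining rows $\Gamma_2$. Call $(\eta,\psi,\rho)$ *regular* if $\partial\tilde F/\partial\eta$ has rank $L$, $\Gamma_1\ne0$, $H$ is invertible and $(H,\Gamma_2)$ is controllable. The regular points form an open set of full measure.

*Step 2: A regular solution exists for almost every experiment.* Fix any $(\rho,\zeta)$. Choose $P=I$ and $x_0=Re_2$ with $R>\max_l|\zeta_l|$, and set all other entries of $\eta$ to zero. Then

$$\tilde F_l=R\sin(\psi_1+\dots+\psi_l).$$

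So $\tilde F=\zeta$ has a solution at which $\partial\tilde F/\partial\psi$ is invertible. Near this solution, $(\eta,\psi,\rho)\mapsto(\eta,\rho,\tilde F)$ is a diffeomorphism, and it sends the nonregular points to a null set.

By Fubini's theorem, almost every experiment near $(\rho,\zeta)$ admits a regular solution. Countably many such neighbourhoods cover all experiments.

*Step 3: Realizing the phases.* Fix an experiment that has a regular solution $(\eta^*,\psi^*)$ and for which $\bar\tau_1,\dots,\bar\tau_L$ are rationally independent. Almost every experiment qualifies. The implicit function theorem gives a bounded family of regular solutions $\eta(\psi)$ for $\psi$ in a neighbourhood $U$ of $\psi^*$.

By Kronecker's theorem, for every $\Omega_0$ the points $(\Omega\bar\tau_1,\dots,\Omega\bar\tau_L)$ with $\Omega\ge\Omega_0$ are dense modulo $2\pi$. There are therefore arbitrarily large $\Omega$ for which this point is congruent to some $\psi\in U$. The plant (14) built from $\Omega$ and $\eta(\psi)$ satisfies $F=\zeta$ exactly.

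For large $\Omega$, the first block in (14) has nonreal eigenvalues, and the two blocks are invertible with disjoint spectra. The Hautus test shows that $(A_1,B_1)$ is controllable. The plant is thus span-reachable, and by (12) its subsystem $M$ is not IIE. ∎

***Remark 4***: Theorems 1 and 2(a) extend to other fixed switching orders, still with one input level per window, at the cost of a factor of two. Suppose that subsystem $i$ has windows $k_1<\dots<k_{2L}$ such that every subsystem occurs in each stretch $k_{l-1}<k\le k_l$, where $k_0=0$. Then both sufficiency statements hold for subsystem $i$.

Only Step 2 of Lemma 2 has to be changed. The word $\omega_k$ is nonempty at the end of every stretch. A setback lengthens it by at most one letter, and a stretch without setbacks shortens it by at least one. With $s$ setbacks, $r+s-(2L-s)\ge1$, and hence $s\ge L-r$.

***Remark 5***: The Gramians $W_i$ and their filtered versions depend continuously on the plant. For a universal experiment, their least eigenvalues are therefore bounded away from zero on every compact set of span-reachable plants. On such a set, Assumption 1 of [1] holds with times $T_i$ and degrees of excitation $\gamma_i$ that do not depend on the plant.

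The last result limits what any other open-loop design can gain. Its proof uses only plants with real eigenvalues, so the order $Mn(n+m)$ does not depend on fast oscillation.

***Theorem 3***: In any universal experiment, with arbitrary switching order and arbitrary square-integrable input, every subsystem has at least $L^\star/4$ windows.

**Proof**: Let subsystem $i$ have $L$ windows, and fix $j_*\ne i$. Put $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Consider plants with state $(y,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ of the form

$$\dot y=A'_\sigma y,\qquad\dot z=A''_\sigma z+X_\sigma y+Y_\sigma u.\tag{16}$$

Set $A'_j=0$ and $A''_j=0$ for $j\ne j_*$, and let $A'_{j_*}$ and $A''_{j_*}$ be nilpotent Jordan blocks. Fix a cyclic vector $y_0$ for $A'_{j_*}$, and a row $c$ with $(A''_{j_*},c)$ observable.

The unknowns are the matrices $X_j,Y_j$ and the vector $z_0$, subject to $cX_i=0$ and $cY_i=0$. They form a vector space of dimension $(Mn_2-1)(n_1+m)+n_2$. The signal $cz$ is linear in the unknowns and constant on each window of subsystem $i$. Requiring it to vanish on these windows imposes $L$ linear equations.

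Call a solution *trivial* if $(0,c)\mathcal R=0$. The space $\mathcal R$ projects onto the first factor, because $y_0$ is cyclic. For a trivial solution, observability shows that $\mathcal R$ contains no vector $(0,z)$ with $z\ne0$. So $\mathcal R$ is the graph of a matrix $Z$ with $cZ=0$, and

$$X_j=ZA'_j-A''_jZ,\qquad Y_j=0,\qquad z_0=Zy_0.$$

The trivial solutions thus lie in a space of dimension at most $(n_2-1)n_1$. A nontrivial solution exists whenever

$$L<L_0\triangleq(M-1)n_1n_2+(Mn_2-1)m+n_2.$$

Restrict such a plant to $\mathcal R$. The result is span-reachable, and a nonzero row annihilates its state on every window of subsystem $i$.

If $\dim\mathcal R<n$, append decoupled scalar states $\dot\chi=\mu\chi$ with $\chi(0)=1$, the same in every subsystem. Choose distinct real values of $\mu$ outside the spectrum of $A_1$. The projections onto the added coordinates are polynomials in the enlarged $A_1$, so the enlarged plant is still span-reachable. Its subsystem $i$ is still not IIE.

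Universality therefore requires $L\ge L_0$. Finally,

$$4L_0-L^\star=\begin{cases}(Mn-4)m+2n-1,&n\text{ even},\\(Mn+2M-4)m+2n+2-M,&n\text{ odd},\end{cases}$$

and both expressions are positive. ∎

## V. CONCLUSION

For span-reachable switched linear plants, IIE can be guaranteed almost surely by counting activations. In random cyclic experiments with one input level per window, $n+m$ rounds excite a fixed plant, and each parameter of a smooth family costs at most one more round. The exact threshold for exciting all plants at once is $Mn(n+m)-n^2+1$ rounds. For specially chosen experiments or richer inputs, the optimal count is determined here only within a factor of four. Closing this gap, and finding explicit bounds on the degree of excitation for use with noisy measurements, are left for future work.
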